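\documentclass[11pt,fleqn]{article}
\usepackage{amsthm,amsmath,amssymb,dsfont,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\L{\mathbb{L}}
\def\Z{\mathbb{Z}}
\def\1{\mathds{1}}
\def\Cov{\mathrm{Cov}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Functional dependence of categorical time series with covariates:\\ lower bounds over all Bernoulli shift representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Debaly and Truquet showed that a categorical autoregression whose transition probabilities are bounded below and Lipschitz in a covariate inherits the $\L^1$ functional dependence of this covariate. If the coefficients of the covariate are $O(t^{-\beta})$ with $\beta>1$, those of the response have tail sums $O(h^{1-\beta})$, but in $\L^p$ one only gets the rate $t^{-\beta/p}$. We prove that, in general, no other choice of innovations improves these exponents. For each $\beta>1$, we construct a model with four categories and a bounded predetermined covariate whose coefficients are $O(t^{-\beta})$ even in $\L^{\infty}$. Every Bernoulli shift representation of its response, causal or not, has $\L^1$ tail sums at least $h^{1-\beta}$ up to a power of $\log h$, and has non-summable $\L^p$ coefficients for all $p>\beta$. For such covariates, Wu's summability condition in $\L^2$ is therefore guaranteed if $\beta>2$ and can fail in every representation if $\beta<2$, although the central limit theorem holds for all $\beta>1$. In contrast, for a static probit model with a Gaussian moving average covariate with weights $t^{-\beta}$, a change of innovations does improve the rate when $1<\beta<2$, and we bound the possible gain.
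\end{abstract}

\section{Introduction}
A large part of the asymptotic theory of nonlinear time series is stated in terms of the functional dependence measure of \citet{Wu}. To use this theory for a model with covariates, one has to know how the dependence of the covariate passes to the response. \citet{DT} gave a general answer for dynamics which contract in conditional expectation, including count, binary and categorical time series. Similar transfer results for strong mixing were later obtained by \citet{Tr}, \citet{Lovas} and \citet{LT}.

This paper determines, up to logarithmic factors, how far the bound of \citet{DT} for categorical time series can be improved. We first recall their setup. Let $E$ be a finite ordered set and let $K_z(\cdot\vert\cdot)$ be probability kernels from $E^q$ to $E$, indexed by $z$ in a Borel subset of $\R^e$. With $K_z^{-}(u\vert y)=\min\{i\in E:\sum_{j\leq i}K_z(j\vert y)\geq u\}$, the model is
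\begin{equation}\label{model}
Y_t=K^{-}_{Z_{t-1}}\left(\varepsilon_t\vert Y_{t-1},\ldots,Y_{t-q}\right),\quad t\in\Z.
\end{equation}
\begin{description}
\item[H1] The pairs $(\varepsilon_t,\eta_t)$, $t\in\Z$, are i.i.d., $\varepsilon_t$ is uniform on $[0,1]$, and $Z_t=H'(\eta_t,\eta_{t-1},\ldots)$ is integrable, with $H'$ measurable.
\item[H2] There exists $\kappa>0$ such that $K_z(i\vert y)\geq\kappa$ for all $z,i,y$.
\item[H3] The maps $z\mapsto K_z(i\vert y)$ are Lipschitz.
\end{description}
Under {\bf H1} the covariate is predetermined: $\eta_t$ may depend on $\varepsilon_t$. The coefficient $\theta_{p,t}(Y)$ is the $\L^p$ distance between $Y_t$ and its version in which the innovation at time $0$ is resampled, and $\Theta_{p,h}(Y)$ is the sum of these coefficients from lag $h$ on. Precise definitions are in Section \ref{general}. The next statement is Proposition 7 of \citet{DT}; we use the numbering of the arXiv version throughout.

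\begin{theo}\label{bibli}
Under {\bf H1-H3}, equation (\ref{model}) has a unique stationary solution. It is a causal function of the innovations $(\varepsilon_t,\eta_t)$ and, for some $C>0$ and $\rho\in(0,1)$,
\begin{equation}\label{upper}
\Theta_{1,h}(Y)\leq C\Big[\rho^h+\sum_{i=1}^h\rho^i\,\Theta_{1,h-i}(Z)\Big],\quad h\geq1.
\end{equation}
\end{theo}

Suppose that the coefficients of the covariate are $O(t^{-\beta})$ in every $\L^p$, with $\beta>1$. Then (\ref{upper}) gives $\Theta_{1,h}(Y)=O(h^{1-\beta})$. There are three reasons to look for a better result.

\paragraph{1.} Limit theorems use coefficients of order $p\geq2$, and $\theta_{p,t}=\theta_{1,t}^{1/p}$ for a finite-valued process. The rate of the response in $\L^p$ is then only $t^{-\beta/p}$, and Wu's basic condition $\Theta_{2,0}(Y)<\infty$ is obtained only for $\beta>2$. Yet the central limit theorem holds for all $\beta>1$, see Proposition \ref{positive}.

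\paragraph{2.} The coefficients depend on the innovations used to generate the process, and any choice that gives the right law can be used to prove a limit theorem. The choice can matter a great deal. \citet{DouT} exhibit Markov chains whose natural innovations give no summable coefficients, while other innovations give a geometric decay. Theorem \ref{probit} below shows that a change of innovations also improves the exponent in a standard model with covariates.

\paragraph{3.} The natural lower bound is far from (\ref{upper}). For every causal choice of innovations and every $f:E\rightarrow[0,1]$,
\begin{equation}\label{pred}
\Theta_{1,h}(Y)\geq\big\Vert\E\left[f(Y_h)\vert Y_0,Y_{-1},\ldots\right]-\E f(Y_h)\big\Vert_1.
\end{equation}
For the covariates under discussion, the right-hand side is always $O(h^{1/2-\beta})$. It misses the upper bound by a factor $\sqrt h$.

\bigskip
Our main result, Theorem \ref{main}, shows that the exponent in (\ref{upper}) is nevertheless the right one. We construct a model satisfying {\bf H1-H3}, with $\theta_{\infty,t}(Z)=O(t^{-\beta})$, such that $\Theta_{1,h}(Y)$ is at least $h^{1-\beta}$, up to a power of $\log h$, in every Bernoulli shift representation of $Y$. The representation may be non-causal, its innovations may take values in any measurable space, and it need not generate the noise or the covariate. The bound persists when the $h$ largest coefficients are removed, wherever they are located. This last property gives $\Theta_{p,0}(Y)=\infty$ for all $p>\beta$.

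The closest earlier results are of a different kind. \citet{VW} compare Wu's condition with the weaker projective condition of \citet{Hannan} for given innovations, and the negative results of \citet{DouT} also concern given innovations. \citet{Hein} discusses the links with mixing and recalls that some stationary processes have no causal representation at all. Here a representation exists, and we show that its rate is nearly the best possible.

Lower bounds over all ways of generating a law are studied in complexity theory, see \citet{Viola}, \citet{LV} and \citet{KOW}. In particular, \citet{LV} use the low sensitivity of a sampler to show that it cannot generate a good code. These papers treat finite strings and restricted input alphabets, and we do not use their results. Our example borrows a standard object from that field, a system of slightly biased parities on a random hypergraph. The main work is to control innovations which, on rare events, determine a long stretch of the process.

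Section \ref{general} states the general results and Section \ref{construction} describes the example. Section \ref{examples} treats logit, Poisson and probit models with strictly exogenous covariates. Section \ref{conc} lists what remains open, and Section \ref{proofs} contains the proofs.

\section{General results}\label{general}
\subsection{Representations and dependence coefficients}
A \emph{representation} of a stationary process $(Y_t)_{t\in\Z}$ consists of an i.i.d.\ sequence $(\xi_t)_{t\in\Z}$, with values in an arbitrary measurable space, and a measurable map $H$ such that $\big(H((\xi_{t-j})_{j\in\Z})\big)_{t\in\Z}$ has the law of $(Y_t)_{t\in\Z}$. We then identify the two processes. The representation is \emph{causal} if $H$ only depends on the coordinates $j\geq0$. The \emph{natural} representation of a model is the one with $\xi_t=(\varepsilon_t,\eta_t)$. The coefficients of a covariate are always computed in the natural representation.

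Let $\overline Y_t$ be obtained from $Y_t$ by substituting an independent copy $\xi_0'$ for $\xi_0$. For $1\leq p\leq\infty$, we set
$$\theta_{p,t}(Y)=\big\Vert\,\vert Y_t-\overline Y_t\vert\,\big\Vert_p,\qquad\Theta_{p,h}(Y)=\sum_{\vert t\vert\geq h}\theta_{p,t}(Y).$$
On a finite set, $\vert y-y'\vert$ stands for the discrete metric $\1_{y\neq y'}$; any other metric only changes the constants. Then $\theta_{1,t}(Y)=\P(Y_t\neq\overline Y_t)$ and $\theta_{p,t}(Y)=\theta_{1,t}(Y)^{1/p}$ for finite $p$.

The coefficients of an arbitrary representation need not be monotone in $t$. We therefore also use
$$\Theta_h^{*}(Y)=\inf\Big\{\sum_{t\notin M}\theta_{1,t}(Y):M\subset\Z,\ \vert M\vert\leq h\Big\}.$$
For a finite-valued process, $h\geq1$ and $1\leq p<\infty$, we have
\begin{equation}\label{compare}
\Theta^{*}_{2h}(Y)\leq\Theta_{1,h}(Y),\qquad\Theta_h^{*}(Y)\leq h^{1-p}\,\Theta_{p,0}(Y)^p.
\end{equation}
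For the second inequality, note that once the $h$ largest terms $\theta_{p,t}(Y)$ are removed, each remaining term is at most $\Theta_{p,0}(Y)/h$.

\subsection{Upper bounds and a central limit theorem}
The next result serves as a benchmark. Its proof is a conditional version of the coalescence argument of \citet{DT}.

\begin{prop}\label{positive}
Assume {\bf H1-H3} and $\theta_{2,t}(Z)=O(t^{-\beta})$ for some $\beta>1$.
\begin{enumerate}
\item In the natural representation, $\theta_{p,t}(Y)=O(t^{-\beta/p})$ for $1\leq p<\infty$. Hence $\Theta_{1,h}(Y)=O(h^{1-\beta})$, and $\Theta_{p,0}(Y)<\infty$ for $1\leq p<\beta$.
\item Let $X_t=f(Y_t,\ldots,Y_{t-m})$ with $f:E^{m+1}\rightarrow\R$. Then $n^{-1/2}\sum_{t=1}^n(X_t-\E X_t)$ converges in law to a centered, possibly degenerate, Gaussian variable.
\item The right-hand side of (\ref{pred}) is $O(h^{1/2-\beta})$.
\end{enumerate}
\end{prop}

\subsection{A lower bound over all representations}

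\begin{theo}\label{main}
Let $\beta>1$. There is a model (\ref{model}) with four categories which satisfies {\bf H1-H3}, with a real covariate such that $\vert Z_t\vert\leq1/2$ and $\theta_{\infty,t}(Z)=O(t^{-\beta})$, and for which every representation of $(Y_t)_{t\in\Z}$, causal or not, has the following properties.
\begin{enumerate}
\item There exists $h_0$, which may depend on the representation, such that
\begin{equation}\label{lower}
\Theta_h^{*}(Y)\geq\frac{h^{1-\beta}}{(\log h)^{22\beta}},\quad h\geq h_0.
\end{equation}
\item If $1\leq p<\infty$ and $\gamma>\beta/p$, then $\theta_{p,t}(Y)$ is not $O(\vert t\vert^{-\gamma})$.
\item $\Theta_{p,0}(Y)=\infty$ for every $p>\beta$.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item By (\ref{compare}), all the exponents in the first point of Proposition \ref{positive} are optimal. They remain optimal if the assumption on the covariate is strengthened to $\L^{\infty}$ and the representation is chosen freely.
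\item For $1<\beta<2$, the example satisfies the central limit theorem, and no representation satisfies $\Theta_{2,0}(Y)<\infty$. The condition that $\Theta_{p,0}(Y)<\infty$ for some $p>2$, which appears in Theorem 5 of \citet{DT}, fails in every representation for $1<\beta\leq2$.
\item When the random maps contract in $\L^p$ and are Lipschitz in the covariate in $\L^p$, Propositions 1 and 2 of \citet{DT} preserve polynomial rates in $\L^p$. The second point of Theorem \ref{main} shows that this conclusion cannot be extended to the categorical model for any $p>1$, whatever the innovations.
\item The kernel of the example does not depend on the lagged responses. A stronger contraction assumption would therefore not help.
\end{enumerate}

\section{Construction of the example}\label{construction}
The response is a pair of signs $Y_t=(U_t,V_t)$. The $U_t$ are i.i.d.\ and uniform on $\{-1,1\}$, and $V_t$ is slightly correlated with many long products of past values of $U$. The covariate is a sum over scales $k$. At scale $k$ we use
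\begin{equation}\label{param}
N=2^k,\qquad r=k^2,\qquad d=k^6,\qquad\delta=(dN)^{-\beta},
\end{equation}
and we add a subscript $k$ when several scales appear together.

\subsection{Tables of lags}
Split the set of lags $J=\{dN+1,\ldots,2dN\}$ into $d$ consecutive blocks of length $N$. A \emph{table} is a family of sets $A_{\ell,i}$, indexed by $\ell\in\{-1,1\}^r$ and $1\leq i\leq N$, such that each set has exactly one point in each block and, for each $\ell$, the sets $A_{\ell,1},\ldots,A_{\ell,N}$ form a partition of $J$. Given a table, we set
$$\ell_t=(U_{t-k-1},\ldots,U_{t-k-r}),\qquad e_{t,i}=t-A_{\ell_t,i},\qquad\chi_{t,i}=\prod_{s\in e_{t,i}}U_s.$$
The label $\ell_t$ selects the partition used at time $t$. For $1\leq t,i\leq N$, the sets $e_{t,i}$ lie in the window $W=\{1-2dN,\ldots,0\}$. Let $\mathcal E$ be the event, determined by $U$, that these $N^2$ sets have the two following properties.
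\begin{description}
\item[E1] Any two distinct points of $W$ belong together to $e_{t,i}$ for at most $r$ pairs $(t,i)$.
\item[E2] If $F\subset W$ and $\vert F\vert\leq N/(2d)$, then $\vert e_{t,i}\cap F\vert\geq r$ for at most $\vert F\vert$ pairs $(t,i)$.
\end{description}
For a finite set $M\subset\Z$, we say that $A\subset J$ is \emph{$M$-generic} if it satisfies the two following conditions.
\begin{description}
\item[G1] $a-b\notin M$ for all $a\in A$ and all $b\in(A\setminus\{a\})\cup\{0,\ldots,k+r\}$.
\item[G2] $\vert A\cap(v-M)\vert\leq r$ for all $v\in\Z$.
\end{description}

\begin{lem}\label{table}
There exists $k_0\geq4$ such that, for each $k\geq k_0$, some table has both of the following properties.
\begin{enumerate}
\item $\P(\mathcal E)\geq1-2^{-r/2}$.
\item For every $M\subset\Z$ with $\vert M\vert\leq N/k^{15}$, the set $A_{\ell,i}$ is $M$-generic for at least half of the pairs $(\ell,i)$.
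\end{enumerate}
\end{lem}

\subsection{The covariate and the response}
We fix such a table at each scale $k\geq k_0$ and define
\begin{equation}\label{covariate}
G_{k,t}=\delta\sqrt N\,U_{t-k}\sin\Big(\frac1{\sqrt N}\sum_{i=1}^N\chi_{t,i}\Big),\qquad Z_{t-1}=\sum_{k\geq k_0}G_{k,t}.
\end{equation}
Since $\sum_{k\geq k_0}\delta_k\sqrt{N_k}\leq\sum_{k\geq4}k^{-6}\leq1/2$, we have $\vert Z_t\vert\leq1/2$. Let $E=\{-1,1\}^2$ be ordered lexicographically and set
$$K_z\big((u,v)\vert y\big)=\frac{1+vz}4,\quad\vert z\vert\leq1/2.$$
Finally, let the $\varepsilon_t$ be i.i.d.\ uniform on $[0,1]$ and take $\eta_t=U_t=2\cdot\1_{\varepsilon_t>1/2}-1$. Assumptions {\bf H1-H3} hold with $\kappa=1/8$.

The first two categories have total mass $1/2$ for every $z$, so the first coordinate of $Y_t$ is indeed $U_t$. The law of the response is thus described as follows:
\begin{equation}\label{law}
\mbox{given $U$, the signs $V_t$ are independent and }\E[V_t\vert U]=Z_{t-1}.
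\end{equation}

\paragraph{Note.} Here is the idea of the lower bound, ignoring logarithmic factors. Each of the $N^2$ products $V_tU_{t-k}\chi_{t,i}$ has a mean of order $\delta$, and their sum has fluctuations of order $N$. Take any representation, and let $\tau$ be the sum of its coefficients outside a set $M$ of slightly fewer than $N$ lags.

If resampling one innovation flips exactly one factor of a product, the two configurations cancel in the mean. So a bias can only arise in two ways. Either an innovation moves two factors at once, or none of the factors $U_s$, $s\in e_{t,i}$, reacts to the innovation assigned to it. Property {\bf E1} bounds the total contribution of the first case by $N\tau$. Property {\bf E2} does the same for the second, except on an event of probability about $\tau$ on which many sites behave atypically. This event contributes at most $N\tau$ as well, because the sum is of order $N$. We arrive at $N^2\delta\lesssim N\tau$.

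The exceptional event has to be removed without destroying the cancellation. We do this by inspecting only a few randomly chosen sites.

\section{Examples with strictly exogenous covariates}\label{examples}
\subsection{Logit and Poisson regressions}
The covariate (\ref{covariate}) is a function of past errors. This feedback only serves to make $U$ observable. It can be removed when the process of interest includes a regressor or an intensity.

\begin{prop}\label{strict}
Let $\beta>1$. In each of the two models below, one can choose a bounded covariate $X$, independent of the noise and with $\theta_{\infty,t}(X)=O(t^{-\beta})$, such that the stated property holds.
\begin{enumerate}
\item Logit model $Y_t'=\1\{X_{1,t-1}+X_{2,t-1}+\varepsilon_t'>0\}$, with i.i.d.\ logistic errors. The regressor $X_{1,t}$ is binary and the three conclusions of Theorem \ref{main} hold for every representation of $\big((X_{1,t},Y_t')\big)_{t\in\Z}$.
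\item Poisson regression with intensity $\lambda_t=X_{t-1}$. For some $c>0$, every representation of $(\lambda_t)_{t\in\Z}$ satisfies $\Theta_{1,h}(\lambda)\geq c\,h^{1-\beta}(\log h)^{-22\beta}$ for all large $h$.
\end{enumerate}
\end{prop}

\paragraph{Note.} Proposition 5 of \citet{DT} gives the bound (\ref{upper}) for the pair formed by the count and the intensity of a Poisson autoregression. The second point shows that its polynomial rates are also optimal over all representations.

\subsection{Probit model with a Gaussian covariate}
The natural representation is not optimal for every covariate. Let $(\eta_t)_{t\in\Z}$ and $(\varepsilon_t)_{t\in\Z}$ be two independent sequences of i.i.d.\ standard Gaussian variables and consider
\begin{equation}\label{gauss}
Y_t=\1\{Z_{t-1}+\varepsilon_t>0\},\qquad Z_t=\sum_{j\geq0}(1+j)^{-\beta}\eta_{t-j}.
\end{equation}
Proposition 6 of \citet{DT} applies and gives $\Theta_{1,h}(Y)=O(h^{1-\beta})$.

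\begin{theo}\label{probit}
Let $Y$ be given by (\ref{gauss}) with $\beta>1$.
\begin{enumerate}
\item In the natural representation, $\theta_{1,t}(Y)$ is of exact order $t^{-\beta}$. There is another causal representation with $\theta_{1,t}(Y)=O(t^{-1-\beta/2})$, which is a faster rate when $\beta<2$.
\item No representation satisfies $\theta_{1,t}(Y)=O(\vert t\vert^{-\gamma})$ with $\gamma>\beta+1/2$, and none satisfies $\Theta_{p,0}(Y)<\infty$ with $p>2\beta-1/2$. In particular, if $\beta<5/4$, then $\Theta_{2,0}(Y)=\infty$ in every representation.
\end{enumerate}
\end{theo}

\paragraph{Note.} The second representation generates the slow components of the covariate in advance, at rare random times. Many small influences are replaced with a few larger ones, which lowers the $\L^1$ coefficients. The long products in (\ref{covariate}) are designed to prevent such a gain.

\section{Conclusion}\label{conc}
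Over the class {\bf H1-H3}, the polynomial rates given by the transfer bound of \citet{DT} can be improved by at most a power of $\log h$. This holds even if the covariate is controlled in $\L^{\infty}$ and the innovations are chosen freely. For covariates with rate $t^{-\beta}$ and $1<\beta<2$, a theory covering the whole class cannot rest on Wu's condition for the response. Projective criteria remain available in this range.

Several questions are left open. We have not optimized the logarithmic factor in (\ref{lower}), and the boundary case $p=\beta$ is not settled. For a binary response considered alone, with a strictly exogenous covariate, we only have the weaker lower bounds of Theorem \ref{probit}. For the model (\ref{gauss}), the best exponent of $\theta_{1,t}(Y)$ lies between $\max(\beta,1+\beta/2)$ and $\beta+1/2$, and we do not know its value.

\section{Proofs of the results}\label{proofs}
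The letters $c$ and $C$ denote positive constants which may change from line to line. For a given representation, we write $\mathcal F_u=\sigma(\xi_v:v\leq u)$ and $\mathcal P_u=\E[\cdot\vert\mathcal F_u]-\E[\cdot\vert\mathcal F_{u-1}]$. For any integrable function $X$ of the innovations, $\mathcal P_0X=\E[X-\overline X\vert\mathcal F_0]$.

We use two published inequalities. For martingale differences $D_1,\ldots,D_n$ and $\nu\geq2$, \citet{Rio} gives
\begin{equation}\label{rio}
\Big\Vert\sum_{t=1}^nD_t\Big\Vert_{\nu}^2\leq(\nu-1)\sum_{t=1}^n\Vert D_t\Vert_{\nu}^2.
\end{equation}
If $f_1,\ldots,f_n$ are nonnegative functions of finitely many independent variables, and each variable enters at most $r$ of the functions, \citet{Finner} gives
\begin{equation}\label{finner}
\E\prod_{j=1}^nf_j\leq\prod_{j=1}^n\Vert f_j\Vert_r.
\end{equation}

\subsection{Proof of Proposition \ref{positive}}
For $t\geq0$, let $\mathcal G_t=\mathcal F_t\vee\sigma(\xi_0')$ and let $D_t$ be the indicator that $(Y_t,\ldots,Y_{t-q+1})$ and $(\overline Y_t,\ldots,\overline Y_{t-q+1})$ differ. If $s\geq1$ and $\varepsilon_s\leq\kappa$, then $Y_s$ and $\overline Y_s$ both equal the first category. Hence
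$$D_{t+q}\leq D_t\,\1\Big\{\max_{t<s\leq t+q}\varepsilon_s>\kappa\Big\}+\sum_{s=t+1}^{t+q}\1\{D_{s-1}=0,\ Y_s\neq\overline Y_s\}.$$
By {\bf H3}, $\P\big(K_z^{-}(\varepsilon_s\vert y)\neq K_{z'}^{-}(\varepsilon_s\vert y)\big)\leq C\vert z-z'\vert$. Moreover, $\varepsilon_s$ is independent of $\mathcal G_{s-1}$. So $u_t=\Vert\E[D_t\vert\mathcal G_0]\Vert_2$ satisfies
$$u_{t+q}\leq(1-\kappa^q)u_t+C\sum_{s=t}^{t+q-1}\theta_{2,s}(Z).$$
As $u_t\leq1$, iteration gives $u_t=O(t^{-\beta})$. The first point follows from $\theta_{1,t}(Y)\leq u_t$.

For $t\geq m$, we have $\Vert\mathcal P_0X_t\Vert_2\leq2\Vert f\Vert_{\infty}(u_t+\cdots+u_{t-m})=O(t^{-\beta})$. A square integrable causal Bernoulli shift with $\sum_t\Vert\mathcal P_0X_t\Vert_2<\infty$ satisfies the central limit theorem \citep{Hannan}, which proves the second point. The third follows from
$$\Vert\E[X_h\vert\mathcal F_0]-\E X_h\Vert_2^2=\sum_{t\geq h}\Vert\mathcal P_0X_t\Vert_2^2=O(h^{1-2\beta}).\quad\square$$

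\subsection{Proof of Lemma \ref{table}}
Let $\pi_{\ell,j}$, for $\ell\in\{-1,1\}^r$ and $1\leq j\leq d$, be independent uniform permutations of $\{1,\ldots,N\}$, independent of $U$. Set
$$A_{\ell,i}=\left\{(d+j-1)N+\pi_{\ell,j}(i):1\leq j\leq d\right\}.$$
We show that this random table has each property with probability tending to one as $k\rightarrow\infty$.

\begin{enumerate}
\item For $t<t'$, we have $\P(\ell_t=\ell_{t'})=2^{-r}$, because each of the $r$ equalities, taken in increasing order of time, involves a new sign. So $\ell_1,\ldots,\ell_N$ are distinct outside an event of probability at most $N^22^{-r}$. Fix a value of $U$ for which they are distinct. The permutations $\pi_{\ell_t,j}$, $1\leq t\leq N$, $1\leq j\leq d$, are then independent.

Let $s\neq s'$ be in $W$. For each $t$, at most one of the sets $e_{t,i}$ contains both points. This happens with probability at most $1/N$, independently over $t$. Hence {\bf E1} fails with probability at most $\vert W\vert^2\binom NrN^{-r}\leq\vert W\vert^2/r!$.

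Suppose that {\bf E2} fails for a set $F$ of size $f$. Then $1\leq f\leq N/(2d)$, and we can choose $f$ pairs $(t,i)$, and $r$ blocks $j$ for each pair, such that $t-(d+j-1)N-\pi_{\ell_t,j}(i)\in F$. For given $(t,j)$, these conditions ask that distinct entries of one permutation fall in a fixed set of size at most $f$. The $rf$ conditions therefore hold with probability at most $(f/N)^{rf}$. Summing over $F$, the pairs and the blocks, {\bf E2} fails with probability at most
$$\sum_{1\leq f\leq N/(2d)}\big(\vert W\vert N^2(df/N)^r\big)^f\leq\sum_{f\geq1}\big(\vert W\vert N^22^{-r}\big)^f.$$
Since $r=k^2$ and $\vert W\vert=2dN=2^{O(k)}$, the three bounds are $o(2^{-r/2})$. Thus the mean over tables of $\P(\mathcal E^c)$ is $o(2^{-r/2})$, and Markov's inequality gives the first property.

\item Fix $M$ with $\vert M\vert\leq N/k^{15}$. The points of a given set $A_{\ell,i}$ are independent and uniform in their blocks. So {\bf G1} fails with probability at most $d(d+k+r+1)\vert M\vert/N=O(k^{-3})$. In {\bf G2}, only $v\in J+M$ matters, and there are at most $dN^2$ such values. So {\bf G2} fails with probability at most $dN^2(d\vert M\vert/N)^r\leq dN^22^{-r}$. For large $k$, each set is therefore $M$-generic with probability at least $3/4$.

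The proportions of $M$-generic sets attached to the $2^r$ labels are independent variables in $[0,1]$. By Hoeffding's inequality, their average is below $1/2$ with probability at most $\exp(-2^r/8)$.

It remains to take a union over $M$. Genericity depends on $M$ only through $M\cap[-2dN,2dN]$ and through the family of nonempty sets $J\cap(v-M)$, $v\in\Z$. This family has at most $dN^2$ members. Hence there are at most $2^{4dN+1+d^2N^3}$ cases to consider. As $d^2N^3=o(2^r)$, the union bound tends to zero.$\quad\square$
\end{enumerate}

\subsection{Proof of Theorem \ref{main}}
We first check the bound on $\theta_{\infty,t}(Z)$. Change the sign $U_{t-j}$ in (\ref{covariate}). The term $G_{k,t}$ can only be affected if $j\in J_k$ or $k\leq j\leq k+k^2$, and these two cases are exclusive.

If $j\in J_k$, exactly one product $\chi_{t,i}$ changes, so $G_{k,t}$ moves by at most $2\delta_k\leq2(j/2)^{-\beta}$. This concerns at most one scale, since the sets $J_k$ are disjoint. If $k\leq j\leq k+k^2$, then $k\geq\sqrt{j/2}$ and $G_{k,t}$ moves by at most $2\delta_k\sqrt{N_k}\leq2^{1-k/2}$. The sum of these last bounds over $k$ decays faster than any power of $j$. Hence $\theta_{\infty,t}(Z)=O(t^{-\beta})$.

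The second and third points follow from the first and (\ref{compare}). For the first, we need a lemma which only involves the law (\ref{law}).

\begin{lem}\label{test}
Fix $k\geq k_0$ and deterministic weights $\omega_{t,\ell,i}\in\{0,1\}$, for $1\leq t,i\leq N$ and $\ell\in\{-1,1\}^r$. Set
$$Q=\sum_{t=1}^N\sum_{i=1}^N\omega_{t,\ell_t,i}\,V_tU_{t-k}\chi_{t,i}.$$
Then $\E Q\geq\frac{\delta}4\,2^{-r}\sum_{t,\ell,i}\omega_{t,\ell,i}$ and $\Vert Q\Vert_r\leq4rN$.
\end{lem}

\paragraph{Proof of Lemma \ref{test}.}
Let $S_t=\sum_i\omega_{t,\ell_t,i}\chi_{t,i}$. Given $\ell_t$, the products $\chi_{t,1},\ldots,\chi_{t,N}$ are independent uniform signs, because they involve disjoint sets of lags, all larger than $k+r$. So $\Vert S_t\Vert_r\leq\sqrt{rN}$ by (\ref{rio}). Write
$$Q=\sum_{t=1}^N(V_t-Z_{t-1})U_{t-k}S_t+\sum_{k'\neq k}\sum_{t=1}^NG_{k',t}U_{t-k}S_t+\sum_{t=1}^NG_{k,t}U_{t-k}S_t.$$

By (\ref{law}), the first sum has martingale difference terms. It is centered and, by (\ref{rio}), its $\L^r$ norm is at most $2rN$.

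Let $k'\neq k$ and $m=\min(k,k')$. Then $G_{k',t}U_{t-k}S_t$ is the product of $U_{t-m}$ and a function of $(U_s)_{s<t-m}$. These are again martingale differences in $t$. Their sum is centered and has $\L^r$ norm at most $\delta_{k'}\sqrt{N_{k'}}\,rN$. The double sum is thus centered, with norm at most $rN/2$.

The last sum has norm at most $N\cdot\delta\sqrt N\cdot\sqrt{rN}\leq rN$, since $\delta N\leq1$. This proves the moment bound. For the mean, we compute
$$\E\left[G_{k,t}U_{t-k}\chi_{t,i}\vert\ell_t\right]=\delta\sqrt N\sin(N^{-1/2})\cos^{N-1}(N^{-1/2})\geq\frac{\delta}2\Big(1-\frac1{2N}\Big)^{N}\geq\frac{\delta}4.$$
Since $\ell_t$ is uniform on $\{-1,1\}^r$, the lemma follows.$\quad\square$

\bigskip
We now fix a representation of $Y$ and write $\theta_j=\theta_{1,j}(Y)$. We work on the canonical space of $(\xi_u,\xi_u')_{u\in\Z}$, where $\xi'$ is an independent copy of $\xi$. Let $\sigma_u$ be the map which exchanges $\xi_u$ and $\xi_u'$. These maps are commuting involutions, they preserve $\P$, and $\P(Y_v\circ\sigma_u\neq Y_v)=\theta_{v-u}$.

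For $T\subset\Z$, let $\sigma_T$ perform the exchange at all $u\in T$. Any finite-valued function $X$ of $\xi$ satisfies
\begin{equation}\label{subadd}
\P(X\circ\sigma_T\neq X)\leq\sum_{u\in T}\P(X\circ\sigma_u\neq X).
\end{equation}
For finite $T$, this follows by making the exchanges one at a time. In general, choose functions $X_n$ of $(\xi_u)_{\vert u\vert\leq n}$ with $\P(X_n\neq X)\rightarrow0$. Then $X\circ\sigma_T$ and $X\circ\sigma_{T\cap[-n,n]}$ differ with probability at most $2\P(X_n\neq X)$, and we let $n\rightarrow\infty$. Inequality (\ref{subadd}) also gives (\ref{pred}).

\paragraph{Step 1. Pivotal sites.}
Since $\P(U_0\circ\sigma_{\Z}\neq U_0)=1/2$, inequality (\ref{subadd}) shows that $\P(U_0\circ\sigma_u\neq U_0)>0$ for some $u$. Translating the indices of the innovations does not change $\Theta_h^{*}(Y)$, so we may assume that $u=0$. Set
$$I_s=\1\{U_s\circ\sigma_s\neq U_s\},\qquad\alpha=\E I_0>0.$$
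We call $s$ \emph{pivotal} if $I_s=1$. Note that $I_s\circ\sigma_s=I_s$.

Let $h$ be large and let $k\geq k_0$ be the smallest integer with $2^k\geq(h+1)k^{15}$. Then $k\rightarrow\infty$ with $h$, and
\begin{equation}\label{scale}
N\leq2(h+1)k^{15},\qquad k=O(\log h).
\end{equation}
Let $M\subset\Z$ contain $0$, with $\vert M\vert\leq h+1\leq N/k^{15}$, and set $\tau=\sum_{j\notin M}\theta_j$. It suffices to show that $\tau$ is at least the right-hand side of (\ref{lower}) for large $h$, uniformly in $M$. We may assume that $\tau\leq\alpha/4$.

Apply (\ref{subadd}) to $U_0$ with $T=\Z\setminus(-M)$, and fix a suitable value of $(\xi_u')_{u\in T}$ by Fubini's theorem. We obtain a function $\widetilde U_0$ of $(\xi_u)_{u\in-M}$ with $\P(\widetilde U_0\neq U_0)\leq\tau$. Define $\widetilde U_s$ by translation and set
$$\widetilde I_s=\1\{\widetilde U_s\circ\sigma_s\neq\widetilde U_s\},\qquad F=\{s\in W:I_s\neq\widetilde I_s\}.$$
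The variable $\widetilde I_s$ only depends on the pairs $(\xi_u,\xi_u')$ with $u\in s-M$, and
\begin{equation}\label{approx}
\P(I_s\neq\widetilde I_s)\leq2\tau,\qquad\E\widetilde I_s\geq\alpha/2,\qquad\E\vert F\vert\leq4dN\tau.
\end{equation}

\paragraph{Step 2. Inspection of random sites.}
Let $L=4d^2r=4k^{14}$. On an extension of the space, let $w_1,\ldots,w_L$ be independent and uniform on $W$, independent of $(\xi,\xi')$. The maps $\sigma_u$ leave $w=(w_1,\ldots,w_L)$ unchanged. Set
$$\psi=\1\{w_1\notin F,\ldots,w_L\notin F\}.$$
By (\ref{approx}) and $\vert W\vert=2dN$,
\begin{equation}\label{psi}
\P(\psi=0)\leq2L\tau,\qquad\P\big(\psi=1,\ \vert F\vert>N/(2d)\big)\leq\Big(1-\frac1{4d^2}\Big)^L\leq e^{-r}.
\end{equation}

Put $\omega_{t,\ell,i}=1$ if $A_{\ell,i}$ is $M$-generic and
\begin{equation}\label{far}
w_m-s\notin M\quad\mbox{for all }1\leq m\leq L\mbox{ and all }s\in t-A_{\ell,i},
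\end{equation}
and $\omega_{t,\ell,i}=0$ otherwise. For a given triple, (\ref{far}) fails with probability at most $Ld\vert M\vert/\vert W\vert\leq2/k\leq1/2$. By Lemma \ref{table}, $\E\sum_{t,\ell,i}\omega_{t,\ell,i}\geq2^rN^2/4$.

Let $Q$ be the statistic of Lemma \ref{test} with these weights. Applying the lemma conditionally on $w$, we get
\begin{equation}\label{mean}
\E Q\geq\delta N^2/16,\qquad\Vert Q\Vert_r\leq4rN.
\end{equation}
We have $x^{1-1/r}\leq2x+2^{1-r}$ for $x\geq0$, as one sees by comparing $x$ with $2^{-r}$. H\"older's inequality and (\ref{psi}) then give
\begin{equation}\label{piece0}
\E\vert(1-\psi)Q\vert\leq4rN(2L\tau)^{1-1/r}\leq16rLN\tau+8rN2^{-r}.
\end{equation}
Finally, write $\psi Q=Q_1+Q_2$. The sum $Q_1$ collects the terms $(t,i)$ for which $e_{t,i}$ contains a pivotal site, and $Q_2$ collects the others.

\paragraph{Step 3. Products with a pivotal site.}
For $s,v\in\Z$, let
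$$\Gamma_{s,v}=\1\{v-s\notin M\}\,\1\{(Y_v,I_v)\circ\sigma_s\neq(Y_v,I_v)\}.$$
The pair $(Y_v,I_v)$ is a function of $Y_v$ and $Y_v\circ\sigma_v$. Each of these two variables is changed by $\sigma_s$ with probability $\theta_{v-s}$. Hence
\begin{equation}\label{gamma}
\sum_{s\in\Z}\E\Gamma_{s,v}\leq2\tau\ \mbox{ for all }v,\qquad\sum_{v\in\Z}\E\Gamma_{s,v}\leq2\tau\ \mbox{ for all }s.
\end{equation}

Fix $w$ and a triple with $\omega_{t,\ell,i}=1$. Let $e=t-A_{\ell,i}$ and, for $s\in e$, set
$$X=\psi\,\1\{\ell_t=\ell\}\,\1\{s\mbox{ is the smallest pivotal site of }e\}\,V_tU_{t-k}\prod_{v\in e}U_v.$$
The sum of these variables over the triples and over $s$ is $Q_1$. Let
$$R=(e\setminus\{s\})\cup\{t-k-r,\ldots,t\}\cup\{w_1,\ldots,w_L\}.$$
By {\bf G1} and (\ref{far}), $v-s\notin M$ for every $v\in R$.

Consider a point at which $X\neq0$ and $\Gamma_{s,v}=0$ for all $v\in R$. At this point, $\sigma_s$ leaves $(Y_v,I_v)$ unchanged for every $v\in R$. It also leaves $I_s$ unchanged, as well as each $\widetilde I_{w_m}$, since $s\notin w_m-M$. So every factor of $X$ other than $U_s$ is unchanged, including $\psi$. The sign $U_s$ is reversed, because $s$ is pivotal. Therefore $X\circ\sigma_s=-X$ at this point.

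The set $\{X\circ\sigma_s=-X\}$ is invariant under $\sigma_s$, so the integral of $X$ over it vanishes. It follows that
$$\big\vert\E[X\vert w]\big\vert\leq\E\Big[\1\{\ell_t=\ell\}\sum_{v\in R}\Gamma_{s,v}\,\Big\vert\,w\Big].$$
Summing these bounds and integrating in $w$, we obtain
$$\vert\E Q_1\vert\leq\E\sum_{t,i=1}^N\sum_{s\in e_{t,i}}\Big(\sum_{v=t-k-r}^t\Gamma_{s,v}+\sum_{m=1}^L\Gamma_{s,w_m}+\sum_{v\in e_{t,i}\setminus\{s\}}\Gamma_{s,v}\Big).$$

For fixed $t$, the sets $e_{t,i}$ are disjoint. By (\ref{gamma}) and the independence of $w$, the first two inner sums contribute at most $2\tau N(k+r+1+L)$. On $\mathcal E$, property {\bf E1} bounds the total of the third by $r\sum_{s,v\in W}\Gamma_{s,v}$. Outside $\mathcal E$, this total is at most $d^2N^2$. Therefore
\begin{equation}\label{piece1}
\vert\E Q_1\vert\leq2\tau N(k+r+1+L)+4rdN\tau+d^2N^22^{-r/2}.
\end{equation}

\paragraph{Step 4. Products without a pivotal site.}
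If $e\subset W$ has no pivotal site, every $s\in e$ with $\widetilde I_s=1$ belongs to $F$. So either $\sum_{s\in e}\widetilde I_s<r$ or $\vert e\cap F\vert\geq r$. This gives
\begin{equation}\label{split}
\vert Q_2\vert\leq\sum_{t,\ell,i}\omega_{t,\ell,i}\,\1\Big\{\sum_{s\in t-A_{\ell,i}}\widetilde I_s<r\Big\}+\psi\sum_{t,i=1}^N\1\{\vert e_{t,i}\cap F\vert\geq r\}.
\end{equation}

Let $A=A_{\ell,i}$ be $M$-generic. The pair $(\xi_u,\xi_u')$ can enter $\widetilde I_{t-a}$ only if $a\in t-u-M$. By {\bf G2}, it enters at most $r$ of the variables $\widetilde I_s$, $s\in t-A$. Markov's inequality, (\ref{finner}) and (\ref{approx}) yield
$$\P\Big(\sum_{s\in t-A}\widetilde I_s<r\Big)\leq2\,\E\prod_{s\in t-A}2^{-\widetilde I_s/r}\leq2\Big(1-\frac{\alpha}4\Big)^{d/r}\leq2e^{-\alpha r^2/4},$$
where we used $d=r^3$.

The last sum in (\ref{split}) is always at most $N^2$. By {\bf E2}, it is at most $\vert F\vert$ on the event $\mathcal E\cap\{\vert F\vert\leq N/(2d)\}$. With (\ref{approx}) and (\ref{psi}), we get
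\begin{equation}\label{piece2}
\E\vert Q_2\vert\leq N^22^{r+1}e^{-\alpha r^2/4}+4dN\tau+N^2\big(2^{-r/2}+e^{-r}\big).
\end{equation}

\paragraph{Step 5. End of the proof.}
Recall that $r=k^2$ and $\delta=2^{-O(k)}$. In (\ref{piece0}), (\ref{piece1}) and (\ref{piece2}), the terms which do not contain $\tau$ are therefore $o(\delta N^2)$ as $k\rightarrow\infty$, and they do not depend on $M$. The other terms add up to at most $CrLN\tau\leq Ck^{16}N\tau$. Comparing with (\ref{mean}) and using (\ref{scale}), we obtain for large $h$
$$\tau\geq c\,\delta Nk^{-16}=c\,N^{1-\beta}k^{-6\beta-16}\geq c\,h^{1-\beta}(\log h)^{-21\beta-1}.$$
Since $21\beta+1<22\beta$, this proves (\ref{lower}).$\quad\square$

\subsection{Proof of Proposition \ref{strict}}
Let $U$ and $Z$ be as in (\ref{covariate}), with $U$ now independent of the noise of the model. Let $Y=(U,V)$ denote the process of Theorem \ref{main}. The covariates defined below are bounded Lipschitz functions of $(U_t,Z_t)$, so they satisfy $\theta_{\infty,t}(X)=O(t^{-\beta})$.
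\begin{enumerate}
\item Take $X_{1,t}=U_t$ and $X_{2,t}=\log\big((1+Z_t)/(1-Z_t)\big)-U_t$. Given $U$, the variables $2Y_t'-1$ are independent signs with means $Z_{t-1}$. By (\ref{law}), $\big((X_{1,t},2Y_t'-1)\big)_{t\in\Z}$ has the law of $Y$, and Theorem \ref{main} applies.

\item Take $X_t=2+U_t+Z_t$, which lies in $[1/2,3/2]\cup[5/2,7/2]$. The value $x=2+u+z$ determines $(u,z)$, and both $\1_{u\neq u'}$ and $\vert z-z'\vert$ are at most $\vert x-x'\vert$.

Consider any representation of $\lambda$. Recover $U_t$ from $\lambda_{t+1}$ and $Z_{t-1}$ from $\lambda_t$. Add to the innovation at time $t$ an independent variable $\upsilon_t$, uniform on $[-1,1]$, and set $V_t=2\cdot\1\{\upsilon_t\leq Z_{t-1}\}-1$. This is a representation of $Y$, and $\theta_{1,j}(Y)\leq\theta_{1,j+1}(\lambda)+\theta_{1,j}(\lambda)$ for $j\neq0$. Hence
$$2\Theta_{1,h}(\lambda)\geq\Theta_{1,h+1}(Y)\geq\Theta^{*}_{2h+2}(Y),$$
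and (\ref{lower}) gives the result.$\quad\square$
\end{enumerate}

\subsection{Proof of Theorem \ref{probit}}
For $n\geq0$, set
$$g(n)=\Cov(Z_0,Z_n)=\sum_{j\geq0}(1+j)^{-\beta}(1+j+n)^{-\beta},\qquad s^2=1+g(0).$$
We use Sheppard's formula: two centered jointly Gaussian variables with correlation $\varrho$ have opposite signs with probability $\arccos(\varrho)/\pi$.

\begin{enumerate}
\item In the natural representation, $\theta_{1,t}(Y)=\arccos(1-t^{-2\beta}/s^2)/\pi$ for $t\geq1$. This is of exact order $t^{-\beta}$.

For the second representation, we use P\'olya's decomposition of a convex covariance into triangular ones. For $m\geq1$, let $b_m=g(m-1)-2g(m)+g(m+1)$. Then
$$0\leq b_m\leq Cm^{-\beta-2},\qquad g(n)=\sum_{m>n}(m-n)b_m.$$
Consequently, if the $\zeta_{t,m}$ are i.i.d.\ standard Gaussian variables, the process $Z$ has the law of $\sum_{k\geq0}Z^{(k)}$, where
$$Z_t^{(k)}=\sum_{2^k\leq m<2^{k+1}}\sqrt{b_m}\,\sum_{j=0}^{m-1}\zeta_{t-j,m},\qquad\mathrm{Var}\big(Z_t^{(k)}\big)\leq C2^{-k\beta}.$$

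Let the innovation $\xi_u$ have the following independent components: the error $\varepsilon_u$, Bernoulli variables $B_{u,k}$ with mean $2^{-k}$ for $k\geq0$, and standard Gaussian variables $\phi_{u,i,m}$ for $i\geq0$ and $m\geq1$. For $2^k\leq m<2^{k+1}$, set $\zeta_{t,m}=\phi_{u,t-u,m}$, where $u$ is the last time $u\leq t$ with $B_{u,k}=1$. Given the Bernoulli variables, the $\zeta_{t,m}$ are i.i.d.\ standard Gaussian. We thus obtain a causal representation of $Y$.

Resample $\xi_0$. The variable $Z_t^{(k)}$ can only change if $B_{0,k}=1$ or $B_{0,k}'=1$, and if moreover $B_{u,k}=0$ for $1\leq u\leq t-2^{k+1}$. This event depends on the Bernoulli variables alone and has probability at most $2^{1-k}\exp(2-t2^{-k})$. Given these variables, both versions of $Z_t^{(k)}$ are centered with variance at most $C2^{-k\beta}$. Since the density of $\varepsilon_{t+1}$ is bounded by $1$, we get for $t\geq1$
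$$\theta_{1,t+1}(Y)\leq\E\vert Z_t-\overline Z_t\vert\leq C\sum_{k\geq0}2^{-k(1+\beta/2)}e^{-t2^{-k}}\leq Ct^{-1-\beta/2}.$$

\item We first record two properties of the law of $Y$. For $n\geq1$,
\begin{equation}\label{cov}
\Cov(Y_0,Y_n)=\frac1{2\pi}\arcsin\big(g(n)/s^2\big)\geq cn^{-\beta}.
\end{equation}
Next, let $\nu\geq2$. In the natural representation, integrating over $\varepsilon_j$ gives $\Vert\mathcal P_0Y_j\Vert_{\nu}\leq j^{-\beta}\Vert\eta_0-\eta_0'\Vert_{\nu}$ for $j\geq1$. For any finite $S\subset\Z$, inequality (\ref{rio}) then yields
\begin{equation}\label{moment}
\Big\Vert\sum_{t\in S}(Y_t-\E Y_t)\Big\Vert_{\nu}\leq\sum_{j\geq0}\Big\Vert\sum_{t\in S}\mathcal P_{t-j}Y_t\Big\Vert_{\nu}\leq C_{\nu}\sqrt{\vert S\vert}.
\end{equation}

Now take any representation and set $\Delta_j=\mathcal P_0Y_j$ and $\theta_j=\theta_{1,j}(Y)$. By (\ref{moment}) and the identity $\Delta_j=\E[Y_j-\overline Y_j\vert\mathcal F_0]$,
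$$\Big\Vert\sum_{j\in S}\Delta_j\Big\Vert_{\nu}\leq2C_{\nu}\sqrt{\vert S\vert},\qquad\Vert\Delta_j\Vert_{\nu/(\nu-1)}\leq\theta_j^{1-1/\nu}.$$
By orthogonality of the projections, $\Cov(Y_0,Y_n)=\sum_{j\in\Z}\E[\Delta_j\Delta_{j+n}]$, and this series converges absolutely.

Let $j_1,j_2,\ldots$ be distinct integers which include all $j$ with $\theta_j>0$, and set $M_h=\{j_1,\ldots,j_h\}$. Let $T$ be a finite set of positive integers, disjoint from $M_h-M_h$. If $i'<i$ and $\vert j_i-j_{i'}\vert\in T$, then $i>h$. Grouping the pairs by their larger index and using H\"older's inequality, we get
\begin{equation}\label{key}
\sum_{n\in T}\Cov(Y_0,Y_n)=\sum_{i>h}\E\Big[\Delta_{j_i}\sum_{i'<i,\ \vert j_i-j_{i'}\vert\in T}\Delta_{j_{i'}}\Big]\leq2C_{\nu}\sum_{i>h}\sqrt i\,\theta_{j_i}^{1-1/\nu}.
\end{equation}

Suppose that $\theta_j=O(\vert j\vert^{-\gamma})$ with $\gamma>\beta+1/2$. Use the order $0,1,-1,2,-2,\ldots$ and $T=\{h+1,\ldots,2h\}$. For $\nu$ large, (\ref{cov}) and (\ref{key}) give $h^{1-\beta}=O(h^{3/2-\gamma(1-1/\nu)})$. This is false once $\gamma(1-1/\nu)>\beta+1/2$.

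Suppose that $\Theta_{p,0}(Y)<\infty$ with $p>2\beta-1/2$; we may take $p$ finite. Choose the $j_i$ so that $\theta_{j_i}$ is nonincreasing. Then $\theta_{j_i}=O(i^{-p})$. Take $T=\{1,\ldots,2h^2\}\setminus(M_h-M_h)$, which has at least $h^2$ elements. For $\nu$ large, (\ref{cov}) and (\ref{key}) give $h^{2-2\beta}=O(h^{3/2-p(1-1/\nu)})$. This is false once $p(1-1/\nu)>2\beta-1/2$.$\quad\square$
\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Debaly and Truquet(2021)]{DT}
Z.~M. Debaly and L.~Truquet. Iterations of dependent random maps and exogeneity in nonlinear dynamics. \emph{Econometric Theory}, 37:1135--1172, 2021. arXiv:1908.00845.

\bibitem[Doukhan and Truquet(2026)]{DouT}
P.~Doukhan and L.~Truquet. Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567, 2026.

\bibitem[Finner(1992)]{Finner}
H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20:1893--1901, 1992.

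\bibitem[Hannan(1973)]{Hannan}
E.~J. Hannan. Central limit theorems for time series regression. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 26:157--170, 1973.

\bibitem[Heinrichs(2026)]{Hein}
F.~Heinrichs. A note on physical dependence and mixing conditions for triangular arrays. arXiv:2602.04250, 2026.

\bibitem[Kane et~al.(2024)]{KOW}
D.~M. Kane, A.~Ostuni and K.~Wu. Locality bounds for sampling Hamming slices. arXiv:2402.14278, 2024.

\bibitem[Lovas(2024)]{Lovas}
A.~Lovas. Transition of $\alpha$-mixing in random iterations with applications in queuing theory. arXiv:2410.05056, 2024.

\bibitem[Lovas and Truquet(2025)]{LT}
A.~Lovas and L.~Truquet. Mixing properties of some Markov chains models in random environments. arXiv:2509.16118, 2025.

\bibitem[Lovett and Viola(2012)]{LV}
S.~Lovett and E.~Viola. Bounded-depth circuits cannot sample good codes. \emph{Computational Complexity}, 21:245--266, 2012.

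\bibitem[Rio(2009)]{Rio}
E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22:146--163, 2009.

\bibitem[Truquet(2021)]{Tr}
L.~Truquet. Strong mixing properties of discrete-valued time series with exogenous covariates. arXiv:2112.03121, 2021.

\bibitem[Viola(2012)]{Viola}
E.~Viola. The complexity of distributions. \emph{SIAM Journal on Computing}, 41:191--218, 2012.

\bibitem[Voln\'y and Wang(2014)]{VW}
D.~Voln\'y and Y.~Wang. An invariance principle for stationary random fields under Hannan's condition. \emph{Stochastic Processes and their Applications}, 124:4012--4029, 2014.

\bibitem[Wu(2005)]{Wu}
W.~B. Wu. Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences}, 102:14150--14154, 2005.
\end{thebibliography}

\end{document}
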